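# FISTA need not have a continuous-time limit: a sharp quasianalytic threshold for box constraints and ℓ¹ penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inclusion $0\in\ddot x+\frac bt\dot x+\partial F(x)$ is the usual continuous model of FISTA for $F=f+g$. We ask whether the interpolated iterates converge when the step tends to zero, for convex $f$ with Lipschitz gradient and convex, separable, piecewise affine $g$. In general they do not. We construct a strongly convex $C^\infty$ function on $\mathbb R^2$, with condition number as close to 1 as we wish, for which FISTA constrained to a half-plane has no limit, for every $b>0$ and every feasible starting point off one line. The same failure occurs with an $\ell^1$ penalty when the algorithm starts at the origin. We also find the exact threshold on the scale of regular Denjoy–Carleman classes. Counterexamples exist in every non-quasianalytic class. In every quasianalytic class, FISTA converges from each feasible point to a unique trajectory, whose shocks are perfectly inelastic.

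**Keywords:** FISTA, differential inclusion, vanishing step limit, inelastic shocks, quasianalytic classes

## 1 Introduction

We study the relation between the differential inclusion

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(0)=x_0,\quad \dot x(0)=0,\tag{DI}$$

where $F=f+g$, and the FISTA algorithm with step $h^2$, started at $x_{-1}=x_0$:

$$\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{Prox}_{h^2g}\big(\hat x_n-h^2\nabla f(\hat x_n)\big).\tag{FISTA}$$

Let $x^h$ be the piecewise affine curve with $x^h(nh)=x_n$. We say that FISTA *has a continuous-time limit* if $x^h$ converges locally uniformly on $[0,\infty)$ as $h\to0$. Our hypotheses are the following.

**H1.** $\beta_n\in[0,1]$ and $n(1-\beta_n)\to b>0$.

**H2.** $f:\mathbb R^d\to\mathbb R$ is convex and has a Lipschitz gradient.

**H3.** $g(x)=\sum_i g_i(x_i)$. Each $g_i$ is convex, continuous and piecewise affine, with finitely many pieces, on a closed interval $I_i$ of positive length, and equals $+\infty$ outside $I_i$. The starting point lies in the domain $\mathcal D(g)=\prod_i I_i$.

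*Remark 1.* H1 covers the rule of Beck and Teboulle [4] and the rule $\beta_n=n/(n+b)$ of [1, 7]. H3 covers box constraints, nonnegativity constraints and weighted $\ell^1$ penalties.

Without inertia, the proximal algorithm converges to the subgradient flow for every closed proper convex function [6]. With inertia and $g=0$, Su, Boyd and Candès [17] identified the limit as the solution of (DI). For nonsmooth $F$, Apidopoulos, Aujol and Dossal [1] took (DI) as the model of FISTA, because FISTA discretizes it. Following [2], they worked with energy-conserving shock solutions, and they proved optimal decay rates for them. They did not study the limit $h\to0$. Other nonsmooth models of accelerated methods appear in [8, 11].

The closest results come from impact mechanics. Time-stepping schemes for unilateral constraints converge along subsequences, and projection produces inelastic impacts [5, 10, 12]. Uniqueness can fail for a particle at rest on a wall under a $C^\infty$ time-dependent force. This was shown by Schatzman [15] for elastic impacts and by Ballard [3] for inelastic ones. Uniqueness holds for analytic data [3, 13, 16]. These counterexamples concern one exceptional initial state. They leave open whether an algorithm selects one of the solutions, and whether a typical starting point meets the difficulty at all.

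We settle both questions for FISTA. Regularity is measured by the Denjoy–Carleman classes $C\{\nu\}$ of Section 2, which lie between the analytic functions and $C^\infty$. Under H1–H3 we prove the following dichotomy.

- **If $C\{\nu\}$ is not quasianalytic**, it contains a strongly convex $f$ on $\mathbb R^2$ for which FISTA on a half-plane has no continuous-time limit, for any $b>0$ and any feasible starting point off one line (Theorem 5.1). Two separated behaviors alternate as $h\to0$, each on a set of steps of positive lower logarithmic density. Convergence also fails for an $\ell^1$-penalized problem started at $0$ (Corollary 5.5).
- **If $C\{\nu\}$ is quasianalytic**, FISTA has a continuous-time limit for every $f\in C\{\nu\}$, in every dimension and from every feasible point. The limit is the unique inelastic solution of (DI) (Theorem 3.3).

Thus no choice of impact law or selection rule gives a single limit trajectory for FISTA on all smooth constrained problems, even for almost every starting point. When the limit exists, it differs from the energy-conserving solutions of [1] as soon as it hits a constraint with nonzero normal speed.

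The first statement is the main contribution. Its alternating chain of pulses is in the spirit of Ballard's example. The new points are that almost every trajectory is driven into the chain, that the step size selects the branch, and that the chain fits in any non-quasianalytic class. The second statement adapts ideas of [3, 12, 16]. We do not treat nonseparable $g$. For finite-valued $g$, we prove failure only on a null set of starting points.

Section 2 collects the basic tools. Section 3 describes the limit points of FISTA and proves convergence in the quasianalytic case. Section 4 studies the iterates under one pulse. Section 5 shows that quasianalyticity cannot be weakened.

## 2 Preliminary material

### 2.1 Basic notions

We write $u_\pm=\max(\pm u,0)$. For $\lambda=\infty$, the expression $\lambda u_-$ denotes the indicator function of $[0,\infty)$.

Let $1\le\nu_1\le\nu_2\le\cdots$ satisfy $\nu_k\le C^k$, and put $m_0=1$ and $m_k=\nu_1\cdots\nu_k$. The regular Denjoy–Carleman class $C\{\nu\}$ consists of the smooth functions that satisfy, on each compact set and for some $R$,

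$$\|D^kf\|\le R^{k+1}k!\,m_k\qquad(k\ge0).$$

It is stable under differentiation. The choice $\nu_k=1$ gives the analytic functions, and $\nu_k=k^{\alpha}$ gives the Gevrey class of order $1+\alpha$.

The class is *quasianalytic* if any of its members on an interval vanishes identically as soon as its Taylor series vanishes at one point. By the Denjoy–Carleman theorem [14, Ch. 19], this holds if and only if

$$\sum_{k\ge1}\frac1{k\nu_k}=\infty.\tag{Q}$$

### 2.2 A discrete energy estimate

With $v_n=(x_n-x_{n-1})/h$, the algorithm reads

$$v_{n+1}=\beta_nv_n-h\nabla f(\hat x_n)-h\xi_{n+1},\qquad \xi_{n+1}\in\partial g(x_{n+1}).\tag{2.1}$$

**Lemma 2.1.** *Let $\Pi:\mathbb R\to[0,\infty]$ be convex, and set $W_\Pi(Y,V)=\sqrt{V^2+2\Pi(Y)}$. Let $\beta\in[0,1]$, $r>0$, and*

$$V'=\beta V+re-r\Xi,\qquad Y'=Y+rV',\qquad \Xi\in\partial\Pi(Y').$$

*Then $W_\Pi(Y',V')\le W_\Pi(Y,V)+r|e|$.*

*Proof.* Put $U=\beta V+re$. We have

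$$\tfrac12V'^2-\tfrac12U^2\le(V'-U)V'=-\Xi\,(Y'-Y)\le\Pi(Y)-\Pi(Y').$$

Hence $W_\Pi(Y',V')\le W_\Pi(Y,U)\le W_\Pi(Y,V)+r|e|$. ∎

## 3 Existence of a continuous-time limit

### 3.1 Inelastic shock solutions

Let $\tilde g_i$ be the finite convex function obtained by extending the extreme affine pieces of $g_i$. Then $\partial g_i=\partial\tilde g_i+N_{I_i}$, where $N_{I_i}$ is the normal cone.

**Definition 3.1.** An *inelastic solution* of (DI) is a locally Lipschitz curve $x:[0,\infty)\to\mathcal D(g)$ starting at $x_0$. Its velocity is locally of bounded variation, is taken right-continuous, and is $O(t)$ at $0$. With $p=-\frac bt\dot x-\nabla f(x)$, each coordinate must satisfy:

**S1.** $\ddot x_i=(p_i-\xi_i)\,dt+\mu_i$, where $\xi_i(t)\in\partial\tilde g_i(x_i(t))$ almost everywhere. The measure $\mu_i$ is carried by the times at which $x_i$ is an endpoint of $I_i$. It is nonnegative at the left endpoint and nonpositive at the right endpoint.

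**S2.** The function $\frac12\dot x_i^2+g_i(x_i)-\int_0^tp_i\dot x_i$ is nonincreasing.

**S3.** $\dot x_i(t)=0$ whenever $x_i(t)$ is an endpoint of $I_i$.

*Remark 2.* If $\mathcal D(g)=\mathbb R^d$, these curves are $W^{2,\infty}_{\rm loc}$ solutions of (DI), as in [1]. Otherwise S3 destroys the normal kinetic energy at each impact, so the energy equality required in [1] fails there.

**Theorem 3.2.** *Under H1–H3, every sequence $h\to0$ has a subsequence along which $x^h$ converges locally uniformly to an inelastic solution.*

*Proof.* Fix $T$ and consider $nh\le T$. We work in one coordinate and drop its index. Split $\xi_{n+1}=\xi'_{n+1}+\xi''_{n+1}$ according to $\partial\tilde g_i+N_{I_i}$. The first part is bounded. The second satisfies $\xi''_{n+1}v_{n+1}\ge0$. Hence (2.1) gives

$$|v_{n+1}|+h|\xi''_{n+1}|\le|v_n|+h\big(\|\nabla f(\hat x_n)\|+C\big).\tag{3.1}$$

Summing over the coordinates and applying Gronwall's lemma shows that the iterates are bounded, and then that $|v_n|\le Cnh$. Therefore

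$$p_n=-\frac{1-\beta_n}{h}v_n-\partial_if(\hat x_n)$$

is bounded, and $v_{n+1}=v_n+hp_n-h\xi_{n+1}$. Summing (3.1) bounds $\sum h|\xi''_n|$, so the velocities have uniformly bounded variation.

By Helly's theorem we may assume that the velocities converge pointwise and the positions uniformly. The step functions built from $p_n$ then converge boundedly to $p$ almost everywhere. Take weak-star limits of the functions $\xi'$ and of the measures $-\sum h\xi''_n\delta_{nh}$. Uniform convergence of the positions preserves the subgradient inequality and the support and sign conditions. This proves S1.

Multiplying the recursion by $v_{n+1}$ gives

$$\tfrac12v_{n+1}^2+g_i(x_{n+1})\le\tfrac12v_n^2+g_i(x_n)+hp_nv_{n+1},$$

which yields S2 in the limit.

If $v_{n+1}>0$, then $\xi''_{n+1}\ge0$. Thus $(v_{n+1})_+\le(v_n)_++Ch$, and $(\dot x_i)_+$ has no upward jump. At a left endpoint the incoming velocity is nonpositive, hence so is the outgoing one. Feasibility forces the outgoing velocity to vanish. The right endpoint is symmetric, and S3 follows. A diagonal argument in $T$ ends the proof. ∎

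### 3.2 The case of a quasianalytic function

**Theorem 3.3.** *Assume H1–H3, (Q) and $f\in C\{\nu\}$. Then (DI) has exactly one inelastic solution $x$, and $x^h\to x$ locally uniformly.*

By Theorem 3.2, only uniqueness has to be proved. It follows from a local statement, which we will use again in Section 5.

**Lemma 3.4.** *Let two inelastic solutions agree on $[0,t_1]$, where $t_1\ge0$. Suppose that, along both curves and for $t$ slightly larger than $t_1$, $\nabla f$ coincides with the gradient of a function that belongs to a quasianalytic class $C\{\nu\}$ near $x(t_1)$. Then the solutions agree on a longer interval.*

*Proof.* We call this function $f$ again, and let $L$ be a local Lipschitz constant of its gradient. By S1 and S3, the two solutions have the same right velocity at $t_1$. We build a curve $\bar x$ from this common state and show that each solution $x$ equals $\bar x$ for small $\tau=t-t_1\ge0$.

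We repeatedly use the following fact. If $\ddot u+\frac bt\dot u=e$ with zero data at $t_1$, then $(t^b\dot u)'=t^be$, and so

$$|u(t)|\le\tau\int_{t_1}^t|e|.\tag{3.2}$$

*Step 1: normalization.* Call $i$ *degenerate* if $x_i(t_1)$ is a kink of $g_i$ or an endpoint of $I_i$, and $\dot x_i(t_1)=0$. Every other coordinate stays in one open affine piece for small $\tau>0$.

We may translate and reflect coordinates, and move affine terms from $g$ to $f$. We can thus assume that, along the solutions, $g_i=0$ for nondegenerate $i$, while for degenerate $i$

$$x_i(t_1)=0,\qquad g_i(u)=\kappa_iu_-,\qquad \kappa_i\in(0,\infty],\qquad \partial_if(x(t_1))<\kappa_i.\tag{3.3}$$

At a kink, the last inequality holds for at least one of the two orientations. Indeed, $-\partial_if$ is either above the left slope or below the right slope.

*Step 2: the reference curve.* For a set $J$ of degenerate indices, let $x^J$ have the given state at $t_1$ and solve

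$$x_i=0\quad(i\in J),\qquad \ddot x_i+\tfrac bt\dot x_i+\partial_if(x)=0\quad(i\notin J).$$

By Lemma A.1 and quasianalyticity, each force $\varphi_i=-\partial_if(x^J)$ either vanishes identically or is equivalent to $c_i\tau^{k_i}$ with $c_i\ne0$. We call $k_i$ its order, with $k_i=\infty$ in the first case. We call the force positive or negative according to the sign of $c_i$.

Start with $J$ equal to the set of all degenerate indices. As long as $J$ contains indices with positive force, remove one of least order $k$. By (3.2), this changes the curve, and hence all forces, by $O(\tau^{k+2})$. The orders of the removed indices are therefore nondecreasing, and their forces remain positive.

The process ends with a curve $\bar x=x^J$. Its force is positive for each removed index, and negative or identically zero for each $i\in J$.

*Step 3: comparison.* Suppose that $\|x-\bar x\|\le A\tau^k$ for small $\tau$. Write $-\partial_if(x)=\varphi_i+e_i$, so that $|e_i|\le LA\tau^k$. For degenerate $i$, S2 gives

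$$\tfrac12\dot x_i^2+g_i(x_i)\le\int_{t_1}^t|\varphi_i+e_i||\dot x_i|,\qquad\text{hence}\qquad|\dot x_i|\le2\int_{t_1}^t|\varphi_i+e_i|.\tag{3.4}$$

We distinguish four cases.

1. *The index $i$ is nondegenerate.* Then (3.2) gives $|x_i-\bar x_i|\le LA\tau^{k+2}$.

2. *The index $i$ is degenerate and $k_i\ge k$.* By (3.2) and (3.4), both $x_i$ and $\bar x_i$ are $O(\tau^{k+2})$. If $k_i=\infty$, then $\bar x_i=0$ and $|x_i|\le2LA\tau^{k+2}$.

3. *The index $i$ was removed and $k_i<k$.* Then $\varphi_i+e_i>0$ for small $\tau>0$. By S1, $d(t^b\dot x_i)\ge t^b(\varphi_i+e_i)\,dt$, so $x_i>0$. The coordinate moves freely, and the bound of case 1 holds.

4. *The index $i$ is in $J$ and $k_i<k$.* Put $\alpha=-\varphi_i$, $q=k_i+1$ and
$$E=\tfrac12\dot x_i^2+g_i(x_i)+\alpha x_i.$$
For small $\tau>0$ we have $0<\alpha<\kappa_i$, so $E\ge\frac12\dot x_i^2$. We also have $\dot\alpha x_i\le qE/\tau$. If $k_i\ge1$, this follows from $0\le\dot\alpha\le q\alpha/\tau$. If $k_i=0$, it follows from $|x_i|\le CE$, a consequence of (3.3).

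   By (3.4), $E=O(\tau^{2q})$, so $Z=\tau^{-q}E$ tends to $0$ at $t_1$. By S2,
$$dE\le(\dot\alpha x_i+e_i\dot x_i)\,dt,\qquad\text{hence}\qquad dZ\le\tau^{-q/2}|e_i|\sqrt{2Z}\,dt.$$
   It follows that $\sqrt{2Z}\le2\int_{t_1}^t\tau^{-q/2}|e_i|$. Since $k\ge q$, we obtain $|\dot x_i|\le2LA\tau^{k+1}$ and $|x_i|\le2LA\tau^{k+2}$.

In all cases $x-\bar x=O(\tau^{k+2})$. Starting from $k=0$, we find that $x-\bar x$ vanishes to every order.

Now fix $k$ larger than every finite $k_i$. Let $A$ be the supremum of $\|x-\bar x\|/\tau^k$ on a small interval $0<\tau\le\tau_0$. The explicit bounds above give $A\le2L\sqrt d\,\tau_0^2A$. Hence $A=0$ when $\tau_0$ is small. ∎

## 4 Behavior of the iterates under one pulse

The counterexample rests on a simple effect. Push a particle briefly towards a wall, then pull it back with the same impulse. If the particle is far from the wall, the impulses cancel. If it is close, the wall absorbs the push and the pull launches it.

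Fix

$$\Lambda=10^4,\qquad\sigma=\frac1{4\Lambda},\qquad G=4\Lambda^2,$$

so that $G\sigma=\Lambda$ and $G\sigma^2=\frac14$. Define

$$q(\tau)=\begin{cases}0,&0\le\tau<1-2\sigma,\\-G,&1-2\sigma\le\tau<1-\sigma,\\G,&\tau\ge1-\sigma.\end{cases}$$

We call these ranges the first, second and third phases. For $\lambda\in(0,\infty]$ and $\Pi_0(Y)=\lambda Y_-$, consider, for $0\le n<N$,

$$V_{n+1}=V_n+r(Q_n-\Xi_{n+1}),\qquad Y_{n+1}=Y_n+rV_{n+1},\qquad\Xi_{n+1}\in\partial\Pi_0(Y_{n+1}).\tag{4.1}$$

A state with $0\le Y\le3/\Lambda$ is called *slow* if $|V|\le3/\Lambda$, and *fast* if $|V-1|\le\frac14$.

**Lemma 4.1.** *There is $\eta_0\in(0,\frac1{20})$ with the following property. Suppose that $r\le\eta_0$, $|Nr-1|\le\eta_0$, $\lambda\ge1/\eta_0$, and $Q_n=q(nr)+e_n$ with $\sum r|e_n|\le\eta_0$.*

*(a) If the initial state is fast, then $0\le Y_N\le2$ and $|V_N|\le2$. Moreover $Y_n\ge\frac14$ for $0.4\le nr\le0.6$.*

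*(b) If the initial state is slow, then $0\le Y_N\le2$ and $|V_N-\Lambda|\le\Lambda/8$. Moreover $|Y_n|\le\frac1{100}$ for $0.4\le nr\le0.6$.*

*(c) Let $\lambda=\infty$ and $Y_0\ge0$, and add arbitrary nonpositive terms to those $Q_n$ with $nr\le\frac12$. If $Y_m\le3/\Lambda$ and $V_m\le3/\Lambda$ for some $m$ with $mr\le\frac12$, then $(Y_N,V_N)$ satisfies the bounds in (b).*

*Proof.* Here $o(1)$ denotes a quantity that tends to $0$ with $\eta_0$, uniformly in the data.

(a) Solve the recursion with $\Xi=0$. In the first phase $V_n=V_0+o(1)>0$ and $Y_n=Y_0+V_0nr+o(1)$. The last two phases lower the position, relative to this uniform motion, by at most $G\sigma^2+o(1)=\frac14+o(1)$. Their total impulse is $o(1)$. Thus $Y_n>0$ for $n\ge1$, so this is the solution of (4.1), and the stated bounds hold.

(b) In the first phase, Lemma 2.1 gives $W_{\Pi_0}\le3/\Lambda+o(1)$, and hence $|Y_n|\le6/\Lambda+o(1)$.

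In the second phase we use the potential $\Pi_1(Y)=\Pi_0(Y)+GY$, which is nonnegative for small $\eta_0$. At the start of this phase,

$$W_{\Pi_1}^2\le1+48\Lambda+o(1).\tag{4.2}$$

By Lemma 2.1, $W_{\Pi_1}\le700$ at its end. At that moment we therefore have $-o(1)\le Y\le10^{-3}$ and $W_{\Pi_0}\le700+o(1)$.

Let $\tau'$ be the time elapsed in the third phase. Since $\Xi\le0$, we have $V\ge G\tau'-700-o(1)$. Lemma 2.1 gives $V\le G\tau'+700+o(1)$. Consequently $|V_N-\Lambda|\le700+o(1)$. During this phase $Y$ increases by $\frac18$, up to an error $700\sigma+o(1)<0.02$. This proves (b).

(c) If $\Xi_{n+1}\ne0$, then $Y_{n+1}=0$ and $V_{n+1}\le0$. So in the first phase $(V_{n+1})_+\le(V_n)_++r|e_n|$. From index $m$ to the end of that phase we obtain

$$V_n\le3/\Lambda+o(1),\qquad0\le Y_n\le6/\Lambda+o(1).$$

Suppose that $V<-1$ at the end of the first phase. For $nr>\frac12$ in that phase, $V_{n+1}\ge V_n-r|e_n|$, so all these velocities are at most $-1+o(1)$. Then $Y$ decreases by more than $0.4$, which is impossible. Hence (4.2) holds, and we conclude as in (b). ∎

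## 5 Optimality of the quasianalyticity condition

In this section (Q) fails, and points of $\mathbb R^2$ are written $x=(s,y)$.

**Theorem 5.1.** *Suppose that $\sum_k1/(k\nu_k)<\infty$. There are a constant $K>2$ and a function $a\in C\{\nu\}$ on $\mathbb R$, bounded together with each of its derivatives, with the following property. Let $\varepsilon>0$ be small enough, and let*

$$f(s,y)=\tfrac12(s^2+y^2)+\varepsilon\big(\tfrac12y^2-a(s)\sin y\big),\qquad g(s,y)=\lambda y_-.$$

*Let $(\beta_n)$ satisfy H1 for some $b>0$, and assume one of the following:*

*(i) $\lambda=\infty$, $s_0\ne0$ and $y_0\ge0$;*

*(ii) $0<\lambda<\infty$, $s_0<0$ and $y_0=0$.*

*Then there are a time $t_*>0$ and steps $h_j$ with $K\le h_j/h_{j+1}\le K^2$ such that $x^h$ converges uniformly on $[0,t_*]$, while for every $T>t_*$ there is $\Delta>0$ with*

$$\sup_{[0,T]}\|x^h-x^{h'}\|\ge\Delta\tag{5.1}$$

*for all $h\in[h_j/2,h_j]$ and $h'\in[h_{j'}/2,h_{j'}]$, whenever $j,j'$ are large and of opposite parity.*

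The Hessian of $f$ is $\mathrm{Id}+O(\varepsilon)$ uniformly, so $f$ is strongly convex and satisfies H2. Adding squares of further coordinates gives examples in every dimension $d\ge2$.

The function $a$ will be a chain of pulses accumulating at $s=0$. Each pulse turns a slow state into a fast one and conversely, so the chain admits two alternating patterns. We add narrow negative spikes. A fine step hardly notices them, whereas a coarser step lands on one and is thrown against the wall, which fixes the pattern.

### 5.1 Construction of the objective

Put $\nu(u)=\nu_{\lceil u\rceil}$ for $u>0$. For $z>0$ define

$$S(z)=\int_0^\infty\frac{du}{\nu(u)(u+z)},\qquad\ell(z)=-S'(z)=\int_0^\infty\frac{du}{\nu(u)(u+z)^2}.$$

Since (Q) fails, $S$ is finite. It is a decreasing bijection of $(0,\infty)$ onto itself. From the definition of $\ell$ and the identity

$$z\ell(z)=\int_0^\infty\frac{du}{\nu(zu)(1+u)^2},$$

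we see that

$$z\ell(z)\ \text{is nonincreasing},\qquad z^2\ell(z)\ \text{is nondecreasing}.\tag{5.2}$$

Restricting the last integral to $u\le i/z$ gives

$$\frac1{z\ell(z)}\le\nu_i\Big(1+\frac zi\Big)\qquad(i\ge1).\tag{5.3}$$

We now choose constants and profiles, in the following order.

1. Take a continuous $\tilde q$ with compact support in $(0,1)$, such that $|\tilde q|\le G$ and $\|\tilde q-q\|_{L^1(0,1)}\le\eta_0/8$. Take $\eta_1\in(0,\eta_0)$ such that
$$\sum_{n<N}r|\tilde q(\tau_n)-q(nr)|\le\eta_0/4\tag{5.4}$$
whenever $r$, $|Nr-1|$ and $\max_n|\tau_n-nr|$ are at most $\eta_1$.

2. Take an irrational $r_*\in(0,\eta_1/2)$. Put $B=72\Lambda(G+1)$, and take $H$ such that
$$(H-G-1)(r_*/2)^2\ge2B.\tag{5.5}$$

3. Take $\delta\in(0,r_*/2)$ with $9H\delta\le\eta_0/4$, and put $K=(2r_*/\delta)^4$.

4. Take continuous functions $\chi$ and $\theta$ with values in $[0,1]$. The function $\chi$ equals $1$ for $|\tau-\frac14|\le\delta$ and vanishes for $|\tau-\frac14|\ge2\delta$. The function $\theta$ is 2-periodic, equals $1$ on $[-\frac14,\frac14]$, and vanishes on $[\frac34,\frac54]$.

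For $k=\lceil z\rceil$ and $\tau=k-z$, set

$$P_0(z,\vartheta)=\Lambda^{-\tau}\big(\tilde q(\tau)-H\chi(\tau)\theta(\vartheta-k)\big).$$

This function is continuous and 2-periodic in each variable. Choose a real trigonometric polynomial $P$, with the same periods, such that $\Lambda\|P-P_0\|_\infty\le\eta_0/8$. The spikes are negative, so

$$P\le G+1.\tag{5.6}$$

Finally, define

$$a(s)=0\quad(s\le0),\qquad a(S(z))=\Lambda^{-z}P(z,\log_Kz)\quad(z>0).$$

**Lemma 5.2.** *The function $a$ is analytic away from $0$ and satisfies the estimates of $C\{\nu\}$ uniformly on $\mathbb R$.*

*Proof.* Fix $z>0$ and consider the complex disc $D=\{|\zeta-z|<\rho z\}$, with $\rho\le\frac12$. On $D$ we have $\operatorname{Re}(u+\zeta)^{-2}>0$ for all $u\ge0$. Hence $\operatorname{Re}S'<0$, and $S$ is injective on the convex set $D$. By Koebe's one-quarter theorem [14, Ch. 14], $S(D)$ contains the disc of center $S(z)$ and radius $\rho z\ell(z)/4$.

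For $\rho$ small enough, independently of $z$, we have on $D$

$$|\Lambda^{-\zeta}P(\zeta,\log_K\zeta)|\le C\Lambda^{-z/2}e^{C\rho z}\le C4^{-z}.$$

By (5.3),

$$(z\ell(z))^{-k}\le m_k\binom{k+\lceil z\rceil}{k}\le m_k2^{k+z+1}.$$

Cauchy's estimate therefore gives

$$|a^{(k)}(S(z))|\le2C(8/\rho)^kk!\,m_k\,2^{-z}.$$

All derivatives tend to $0$ as $s\downarrow0$, so the extension by zero is smooth and obeys the same bounds. ∎

### 5.2 Arrival at the singular point

Write $\omega^2=1+\varepsilon$. From now on, $v_n=(y_n-y_{n-1})/h$ denotes the vertical velocity.

**Lemma 5.3.** *In cases (i) and (ii), there is $t_*>0$ such that $x^h$ converges uniformly on $[0,t_*]$ to a curve with $s(t_*)=0$ and $c:=\dot s(t_*)>0$. For small $h$, we have $y_n=v_n=0$ at the first index near $t_*/h$ for which $\hat s_n>0$.*

*Proof.* We have $|a'(s)|\le\|a''\|_\infty|s|$. For small $\varepsilon$, the first coordinate of an inelastic solution thus satisfies

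$$\ddot s+\tfrac bt\dot s+\gamma(t)s=0,\qquad\tfrac12\le\gamma\le\tfrac32.$$

Since $s_0\ne0$, its zeros are simple. By Sturm comparison with Bessel's equation, there are infinitely many of them. Let $t_*$ be the first zero at which $\dot s>0$.

Lemma 3.4 applies at every $t_1<t_*$. Indeed, if $s(t_1)\ne0$, then $f$ is analytic near $x(t_1)$. Otherwise every continuation enters $\{s<0\}$, where $f$ is a quadratic polynomial. Thus all inelastic solutions agree on $[0,t_*]$, and Theorem 3.2 gives convergence there.

While $\hat s_n\le0$, the vertical update is

$$y_{n+1}=\operatorname{Prox}_{h^2\lambda(\cdot)_-}\big((1-h^2\omega^2)\hat y_n\big).$$

In case (ii), $y_n$ therefore stays equal to $0$. In case (i), once $y_n=0$ we have $\hat y_n\le0$, and the subsequent iterates stay on the wall as long as $\hat s_n\le0$. It remains to show, in case (i), that the wall is reached in a fixed compact part of the interval preceding $t_*$ on which $s<0$.

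If $s_0<0$, that interval is $[0,t_*)$. The unconstrained vertical motion is $y_0s(\omega t)/s_0$ up to time $t_*/\omega<t_*$. When $y_0>0$ it changes sign there, so the iterates must reach the wall.

If $s_0>0$, the interval lies between two consecutive zeros of a solution of $\ddot s+\frac bt\dot s+s=0$. By Sturm's theorem, every nonzero solution of $\ddot y+\frac bt\dot y+\omega^2y=0$ changes sign inside it. The set of normalized solutions is compact, so one compact subinterval works for all of them. Suppose that $y_n>0$ throughout this subinterval, along some sequence $h\to0$. The recursion is then linear. After normalizing its initial state and extracting a subsequence, it converges to a nonzero nonnegative solution. This is a contradiction. ∎

### 5.3 Passage through the pulses

We only consider the passage that begins at $t_*$. For $\hat s_n>0$, put $z_n=S^{-1}(\hat s_n)$. We say that $n$ belongs to *cell $k$* if $\lceil z_n\rceil=k$. The cells are visited in decreasing order, and we follow them down to a large fixed index $k_0$. In the rest of this section, $o(1)$ denotes a quantity that is arbitrarily small, uniformly in $k\ge k_0$, when $k_0$ is large and then $h$ is small.

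The horizontal velocity changes by $O(h)$ at each step, and $\hat s_n=s_{n+1}+O(h^2)$. So the passage through the cells $k\ge k_0$ lasts a time $o(1)$, and during it

$$\hat s_{n+1}-\hat s_n=ch(1+o(1)).\tag{5.7}$$

In cell $k$ we use the units and variables

$$T_k=\frac{\ell(k)}c,\qquad A_k=\varepsilon\Lambda^{-k},\qquad r_k=\frac h{T_k},\qquad Y=\frac y{A_kT_k^2},\qquad V=\frac v{A_kT_k}.$$

The relative step $r_k$ decreases along the passage. By (5.2) and (5.7), cell $k$ contains at most $1+2/r_k$ indices.

**Lemma 5.4.** *For $k_0$ large and $h$ small, the following statements hold.*

1. *In all cells with $r_k>\delta$, the proximal step is the projection onto $\{y\ge0\}$, even if $\lambda<\infty$.*
2. *In all cells with $\delta<r_k\le1$, we have $Y_n\le B$ and $V_n\le B$.*
3. *Let $r_k\le r_*$, number the indices of cell $k$ from $0$ to $N-1$, and put $\tau_n=k-z_n$. Then $|Nr_k-1|\le\eta_1$ and $|\tau_n-nr_k|\le\eta_1$. Moreover, (4.1) holds with $r=r_k$, with $\lambda/A_k\ge1/\eta_0$ in place of $\lambda$, and with*
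$$Q_n=\tilde q(\tau_n)-H\chi(\tau_n)\theta(\log_Kz_n-k)+e'_n,\qquad|e'_n|\le\eta_0/4.\tag{5.8}$$

*Proof.* The vertical recursion is

$$v_{n+1}=\beta_nv_n-h\omega^2\hat y_n+h\varepsilon a(\hat s_n)\cos\hat y_n-h\xi_{n+1}.\tag{5.9}$$

By Lemma 5.3 it starts from $y=v=0$. Apply Lemma 2.1 with $\Pi(y)=\lambda y_-$. Since $|\hat y_n|\le o(1)\max_{m\le n}|v_m|$, the term $\omega^2\hat y_n$ can be absorbed. For $n$ in cell $k$, we obtain

$$|v_{n+1}|\le2\varepsilon\sum_{m\le n}h|a(\hat s_m)|\le2\varepsilon\|P\|_\infty\sum_{i\ge k}\Lambda^{1-i}(h+2T_i),$$

where $m$ runs over the passage. We have $T_i\le T_k$ for $i\ge k$. Summing once more for the position gives

$$|v|\le4\Lambda\|P\|_\infty A_k(h+2T_k),\qquad|y|\le8\Lambda\|P\|_\infty A_k(h+2T_k)^2\tag{5.10}$$

up to the exit from cell $k$.

If $r_k>\delta$, then (5.2) gives $h>\delta\ell(1)/(ck^2)$, so $k$ is at least of order $h^{-1/2}$. By (5.10), the vertical argument of the proximal map is $O(\Lambda^{-k})$, which is smaller than $h^2\lambda$ for small $h$. On $[-h^2\lambda,\infty)$ that map is $u\mapsto u_+$. This proves 1.

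In these cells $y_n\ge0$ and $\cos\hat y_n\ge0$. If the projection is active, then $v_{n+1}\le0$. Otherwise (5.9) gives

$$v_{n+1}\le(1-h^2\omega^2)\beta_nv_n+h\varepsilon a(\hat s_n)_+.$$

In both cases $(v_{n+1})_+\le(v_n)_++h\varepsilon a(\hat s_n)_+$. By (5.6), the bounds (5.10) therefore hold for $v_+$ and $y$ with $G+1$ in place of $\|P\|_\infty$. For $h\le T_k$, this proves 2.

If $r_k\le r_*$, then (5.2) and (5.7) give

$$\tau_{n+1}-\tau_n=r_k(1+o(1)),\qquad0\le\tau_0\le r_k(1+o(1)).\tag{5.11}$$

Hence $|Nr_k-1|$ and $|\tau_n-nr_k|$ are at most $r_k+o(1)\le\eta_1$.

By (5.10), $Y$ and $V$ are bounded independently of $k$ and $h$. Also $(1-\beta_n)/h$ is bounded near $t_*$. After division by $A_k$, the friction term and the term $\omega^2\hat y_n$ in (5.9) are $O(T_k)$ and $O(T_k^2)$ respectively. Thus

$$Q_n=\Lambda^{\tau_n}P(z_n,\log_Kz_n)+o(1),$$

and (5.8) follows from the choice of $P$. ∎

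*Proof of Theorem 5.1.* Set $h_j=r_*\ell(K^j)/c$. By (5.2), $K\le h_j/h_{j+1}\le K^2$. Given $T>t_*$, fix $k_0$ so large that the preceding estimates hold and the passage ends before $T$.

Let $h\in[h_j/2,h_j]$ with $j$ large, and define $z_*$ by $ch/\ell(z_*)=r_*$. By (5.2),

$$K^j\le z_*\le2K^j,\qquad r_k\le r_*k/z_*\quad(k\le z_*).$$

Call a cell $k\le z_*$ *coarse* if $r_k>\delta$, and *fine* otherwise. In a coarse cell, $k>\delta z_*/r_*\ge2K^{j-1/4}$, so $|\log_Kz_n-j|\le\frac14$. Hence, in coarse cells,

$$\theta(\log_Kz_n-k)=\begin{cases}1,&k\equiv j\pmod2,\\0,&k\not\equiv j\pmod2.\end{cases}\tag{5.12}$$

*Step 1: an iterate lands on a spike.* Since $r_*$ is irrational, there is $N_0$ such that $\{nr_*:0\le n\le N_0\}$ is $\delta/2$-dense modulo 2. Consider the first $N_0$ steps after entry into cell $\lfloor z_*\rfloor$. As $j\to\infty$, these steps occur at times tending to $t_*$, and the differences $z_n-z_{n+1}$ tend to $r_*$.

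For large $j$, one of these $z_n$ is therefore within $\delta$ of $j-\frac14$ modulo 2. Its cell $k_1$ satisfies $k_1\equiv j\pmod 2$ and $r_*/2\le r_{k_1}\le r_*$, so it is coarse. By (5.8) and (5.12), $Q_n\le G+1-H$. Lemma 5.4 and (5.5) now give

$$Y_{n+1}=\big(Y_n+r_{k_1}V_n+r_{k_1}^2Q_n\big)_+=0,\qquad V_{n+1}\le0.$$

Every index on a spike satisfies $(n+1)r_{k_1}\le\frac12$. By (5.4) and (5.8), Lemma 4.1(c) applies to cell $k_1$.

*Step 2: the pattern propagates.* Passing from the units of cell $k$ to those of cell $k-1$ divides both $Y$ and $V$ by $\Lambda(1+o(1))$. The exit state of Lemma 4.1(a) thus becomes a slow entry state. The exit state of (b) or (c) becomes a fast entry state.

We claim that each cell $k_0\le k<k_1$ is entered slow if $k\equiv j\pmod2$, and fast otherwise. Step 1 proves this for $k=k_1-1$. For the descending induction there are three cases.

- In a coarse cell with $k\not\equiv j$, there is no spike, by (5.12). Lemma 4.1(a) applies.
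- In a coarse cell with $k\equiv j$, the spike is a nonpositive term acting in the first half of the cell. Lemma 4.1(c) applies with $m=0$.
- In a fine cell, (5.11) shows that at most $1+8\delta/r_k$ indices meet the spike. Its contribution to $\sum r_k|e_n|$ is at most $9H\delta\le\eta_0/4$. With (5.4) and (5.8), the total error is at most $\eta_0$. Lemma 4.1(a) or (b) applies, whatever the value of $\theta$.

This proves the claim.

*Step 3: separation.* For large $j$, cell $k_0$ is fine. By Lemma 4.1, when the curve $x^h$ crosses the line $s=S(k_0-\frac12)$, its height satisfies

$$|y|\le\tfrac1{100}A_{k_0}T_{k_0}^2\quad\text{if }j\equiv k_0,\qquad y\ge\tfrac14A_{k_0}T_{k_0}^2\quad\text{if }j\not\equiv k_0\pmod2.$$

The horizontal speed is at least $c/2$ on a fixed neighborhood of $t_*$ that contains this crossing. So a limit point obtained with even $j$ cannot agree on $[0,T]$ with one obtained with odd $j$. If (5.1) failed for every $\Delta>0$, Theorem 3.2 would produce two such limit points that agree. This ends the proof. ∎

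### 5.4 Two consequences

**Corollary 5.5 (the case $\mathcal D(F)=\mathbb R^d$).** *Every non-quasianalytic class $C\{\nu\}$ contains a strongly convex function $f_1$ on $\mathbb R^2$, with Lipschitz gradient, such that FISTA applied to $f_1+\|\cdot\|_1$ from $x_0=0$ has no continuous-time limit, for any parameters satisfying H1.*

*Proof.* Take $f_1(u,y)=f(u-1,y)-u-y$. Then

$$f_1(u,y)+|u|+|y|=f(u-1,y)+2u_-+2y_-.$$

Moving a linear term between the two parts of the objective does not change the iterates. Without the term $2u_-$, we are in case (ii) of Theorem 5.1, with $s=u-1$ and $\lambda=2$. For small $h$, the sequence $s_n$ increases from $-1$ until a fixed time after $t_*$. The term $2u_-$ is therefore inactive during that time, and (5.1) applies. ∎

**Corollary 5.6.** *For the half-plane constraint, the convergence in Theorem 3.3 admits no rate depending only on $T$, the starting point, the inertial parameters, the strong convexity constant, and bounds on $\|\nabla f(x_0)\|$ and on finitely many $\|D^kf\|_\infty$, $k\ge2$. This holds even for analytic $f$.*

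*Proof.* Convolve the function $f$ of Theorem 5.1 with Gaussians of vanishing variance. The resulting functions are analytic and satisfy common bounds of the stated kind. Their gradients converge uniformly to $\nabla f$, so for fixed $h$ their iterates converge to those of $f$. A common rate would make $x^h$ a Cauchy family on $[0,T]$, contradicting (5.1). ∎

## A Appendix

For regular differential equations, the next lemma is due to Komatsu [9]. We give the majorant argument because we also need the singular time $t_1=0$.

**Lemma A.1.** *Let $\Phi$ and $\psi$ belong to $C\{\nu\}$ near $u(t_1)$. Let $u$ be the local solution of $\ddot u+\frac bt\dot u=\Phi(u)$ with given data at $t_1\ge0$, where $\dot u(0)=0$ if $t_1=0$. Then $\psi\circ u$ belongs to $C\{\nu\}$ on some interval $[t_1,t_2]$ with $t_2>t_1$.*

*Proof.* If $t_1>0$, then $X=(t,u,\dot u)$ solves $\dot X=\Psi(X)$ with $\Psi\in C\{\nu\}$. If $t_1=0$, the solution is obtained by Picard iteration from

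$$\dot u(t)=t\int_0^1\rho^b\,\Phi(u(\rho t))\,d\rho,$$

and it satisfies

$$\ddot u(t)=\Phi(u(t))-b\int_0^1\rho^b\,\Phi(u(\rho t))\,d\rho.$$

It is therefore smooth up to $0$. In this case put $X=(u,\dot u)$ and $\Psi(X)=(\dot u,\Phi(u))$. In both cases, with the maximum norm on the product space and suprema over $[t_1,t_2]$,

$$\|X^{(k+1)}\|\le2\|(\Psi\circ X)^{(k)}\|\qquad(k\ge0).\tag{A.1}$$

Set $c_k=\|X^{(k)}\|/(k!\,m_{k-1})$ for $k\ge1$. Since $(\nu_k)$ is nondecreasing, $m_jm_{k_1-1}\cdots m_{k_j-1}\le m_k$ whenever $k_1+\dots+k_j=k$ with all $k_i\ge1$. For any $\Theta\in C\{\nu\}$ with constant $R$, Faà di Bruno's formula then gives

$$\frac{\|(\Theta\circ X)^{(k)}\|}{k!\,m_k}\le\sum_{j=1}^kR^{j+1}\sum_{k_1+\dots+k_j=k}c_{k_1}\cdots c_{k_j}\qquad(k\ge1).\tag{A.2}$$

Take $\Theta=\Psi$. By (A.1), (A.2) and induction, the $c_k$ are bounded by the Taylor coefficients of the analytic solution of

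$$Z'=\frac{2R}{1-RZ},\qquad Z(0)=0.$$

Hence $\sum c_kt^k$ converges near $0$.

Now take $\Theta(X)=\psi(u)$. The right side of (A.2) is the coefficient of $t^k$ in $R/(1-R\sum_jc_jt^j)$, so it grows at most geometrically. ∎
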